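# LOWER CLOSURE WITHOUT METRIZABILITY FOR JOINTLY MEASURABLE FUNCTION-VALUED CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balder's two lower closure theorems, and the Prokhorov theorem behind them, are extended to control spaces whose compact sets need not be metrizable. The controls take values in a space of real functions on a standard Borel space. They are jointly measurable and tight with respect to sequentially compact sets. Without convexity, one subsequence then serves for all finite families of sequentially lower semicontinuous integrands having uniformly integrable minorants. On saturated measure spaces countable families are allowed, and an exact Fatou lemma in uncountably many dimensions results. If the control space, the tightness function and the integrands are convex, one limit control serves for all integrands. Sequential compactness cannot be replaced by compactness, nor joint measurability by separate measurability.

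**Key words.** lower closure, tightness, Young measures, outer integral functionals, Helly's selection principle, Rosenthal compacta, Fatou's lemma

**1. Introduction.** A lower closure theorem produces, from a sequence of controls, a control whose cost is at most the lower limit of the costs. Balder [1a] derived two such theorems from a compactness criterion called tightness. The first [1a, Thms. 3.1, 3.3] concerns convex integrands and Euclidean controls. The second [1a, Thms. 3.7, 3.8] concerns controls in a metrizable Lusin space and needs no convexity. It gives one subsequence along which every finite family of integrands admits a limit control, selected from the pointwise limit points.

These theorems have since been carried to Banach spaces with the weak topology and to general topological spaces [1b, c], [2], [7]. They have also led to Fatou lemmas in duals of separable Banach spaces [1d], [3], which are exact on saturated measure spaces [10]. In all versions known to us, the control space is Suslin, or its compact sets are assumed metrizable, or countably many test functions separate its points. The subsequence is found by a diagonal argument.

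This leaves out the compactness given by Helly's theorem. The unit ball of the functions of bounded variation is sequentially compact for convergence at every point, but no countable family of sequentially continuous functions separates its points.

Here we replace the countable separating family by a family indexed by an arbitrary standard Borel space $P$, and require the controls to be jointly measurable in $t$ and $p\in P$. In this setting we prove a Prokhorov theorem (Theorem I), lower closure with convexity (Theorem 3.1) and, as our main result, lower closure without convexity (Theorem 3.3). For countable $P$ these results are essentially known; the contribution is the uncountable case. Corollary 3.5 yields an exact Fatou lemma on saturated spaces for the bidual of any separable Banach space not containing $\ell_1$, although the predual may then be nonseparable. In § 4 we show that a set of Borel functions admits lower closure for all controls with values in it if and only if it obeys a pointwise selection principle.

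Three earlier results outside the metrizable theory are close to ours. Godefroy [9] proved that the Radon probabilities on a Rosenthal compactum again form such a compactum; this gives convergent subsequences when nothing depends on $t$. Talagrand [19] obtained almost everywhere weakly Cauchy convex combinations of vector-valued functions. Campi and Schachermayer [6] obtained convex combinations of finite variation processes that converge almost surely at all times. None of these selects a limit control from the limit points.

Our substitute for the diagonal argument is Lemma A.3. It encloses the uncountably many test functions in countably many brackets, and is related to a bracketing theorem of van Handel [11]. Its proof adapts the exhaustion by closed-valued multifunctions of [19], the dyadic splitting of [18], [5], and an average over signs as in [4]. The use of Komlós' theorem for Young measures is Balder's idea [1b]. Our purification step applies Lindenstrauss' proof of Lyapunov's theorem [15] to finitely additive means, rather than to Young measures. This also provides the measurability of the limit control.

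We end with some conventions. Throughout, $(T,\mathcal T,\mu)$ is a complete finite measure space with $\mu(T)>0$. We put $\int\phi=\int\phi^+-\int\phi^-$, with $\infty-\infty=+\infty$. The outer integral $\int^*\psi\,d\mu$ is the least integral of a measurable majorant of $\psi$; the minimum is attained. A sequence $\{\lambda_k\}$ is *uniformly integrable* if $\sup_k\int_{\{|\lambda_k|>c\}}|\lambda_k|\,d\mu\to0$ as $c\to\infty$. We call $\mu$ *saturated* if $L_1(A)$ is nonseparable for every set $A$ of positive measure in the nonatomic part of $T$. Thus atoms are permitted.

**2. Tightness without metrizability.** Let $P$ be a nonempty standard Borel space. Let $V$ be a subset of $\mathbb R^P$, with any topology in which $w_n\to w$ implies $w_n(p)\to w(p)$ for every $p$. The space $\mathbb R^P$ itself carries the product topology. We denote by $\mathcal M(T;V)$ the set of all $v:T\to V$ for which $v(t,p)\equiv v(t)(p)$ is $\mathcal T\otimes\mathcal B(P)$-measurable.

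A sequence $\{v_k\}\subset\mathcal M(T;V)$ is *tight* if there is $h:T\times V\to[0,+\infty]$ such that $\{v:h(t,v)\le c\}$ is sequentially compact for all $t\in T$, $c\in\mathbb R$, and

$$\sup_k\int_T^*h(\cdot,v_k)\,d\mu<+\infty. \tag{2.1}$$

No measurability of $h$ is required. We shall often use the following observation.

(2.2) *If a sequence in a sequentially compact set $H\subset V$ converges pointwise, then it converges in $V$, to a point of $H$.*

Indeed, each subsequence has a further subsequence converging to a point of $H$, and that point must be the pointwise limit. In particular, $h(t,\cdot)$ is sequentially lower semicontinuous.

*Example* 2.1. With $P=\mathbb N$ we obtain every space whose points are separated by countably many sequentially continuous functions. This includes the spaces of [1a] and all completely regular Suslin spaces. For these, $\mathcal M(T;V)$ consists of the Borel measurable functions.

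*Example* 2.2. Let $P=[0,1]$, and let $V$ consist of the functions of bounded variation, with the pointwise topology. By Helly's theorem we may take $h(t,v)=|v(0)|+\operatorname{Var}v$. A sequentially continuous function on $V$ has the same value at $1_{\{p\}}$ as at $0$ for all but countably many $p$. Hence Example 2.1 does not apply.

Passing to a subsequence does not restore metrizability. Let $v_k(t)=1_{[0,\xi_k(t)]}$, with independent uniformly distributed $\xi_k$. Along any subsequence, the limit points almost surely include all $1_{[0,s)}$ and $1_{[0,s]}$, $0<s<1$, and these form a nonmetrizable space.

Typical integrands on $V$ are $\sup_p c(t,p,v(p))$, with $c(t,p,\cdot)$ lower semicontinuous. They can express constraints imposed at every $p$, or costs charged at a random instant where $v$ may jump.

*Example* 2.3. Let $E$ be a separable Banach space not containing $\ell_1$. Let $P$ be the unit ball of $E^*$ and $V=E^{**}$, both with their weak star topologies. The balls of $V$ are sequentially compact [17], so we may take $h(t,v)=\|v\|$. They are nonmetrizable when $E^*$ is nonseparable, as it is for the James tree space [12]. Every strongly measurable $E$-valued function belongs to $\mathcal M(T;V)$.

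For an infinite set $S\subset\mathbb N$, let $\mathrm{Ls}_S(t)$ be the set of limits in $V$ of subsequences of $\{v_k(t)\}_{k\in S}$. Consider a function $g:T\times V\to(-\infty,+\infty]$ and a sequence $\phi=\{\phi_k\}_{k\in S}$ of measurable functions from $T$ into $(-\infty,+\infty]$. We call $(g,\phi)$ an *$S$-pair* if $\{\phi_k^-\}$ is uniformly integrable and, for a.e. $t$, the function $g(t,\cdot)$ is sequentially lower semicontinuous and

$$g(t,v)\le\liminf_n\phi_{k_n}(t)\quad\text{whenever }k_1<k_2<\cdots\text{ in }S\text{ and }v_{k_n}(t)\to v. \tag{2.3}$$

The basic case is $\phi_k=g(\cdot,v_k)$. The following extension of [1a, Thm. I] is proved in Appendix A.

**THEOREM I.** *Suppose that $\{v_k\}\subset\mathcal M(T;V)$ is tight. Then there are an infinite set $S\subset\mathbb N$ and Radon probability measures $\delta_*(t)$ on $\mathbb R^P$ with the following properties.*

(i) *For a.e. $t$, the measure $\delta_*(t)$ is carried by a $\sigma$-compact subset of $\mathbb R^P$ contained in $\mathrm{Ls}_S(t)$, and every sequentially lower semicontinuous function on $V$ is $\delta_*(t)$-measurable.*

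(ii) *For every sequence $k_1<k_2<\cdots$ in $S$ there is a null set outside which*

$$\frac1n\sum_{i=1}^n c(v_{k_i}(t))\to\int c\,d\delta_*(t)$$

*for all bounded sequentially continuous $c:V\to\mathbb R$ simultaneously.*

(iii) *For every $S$-pair $(g,\phi)$,*

$$\liminf_{k\in S}\int_T\phi_k\,d\mu\ge\int_T^*\Big[\int g(t,v)\,\delta_*(t)(dv)\Big]\mu(dt).$$

**3. Lower closure with and without convexity.** Let $X$ be any topological space. Let $x_k:T\to X$ be arbitrary functions and $T_k\in\mathcal T$, $k\ge0$, such that

$$1_{T_k}\to1_{T_0}\ \text{ a.e. in }T,\qquad x_k(t)\to x_0(t)\ \text{ a.e. in }T_0. \tag{3.1}$$

An integrand $l:T\times X\times V\to(-\infty,+\infty]$ is *$S$-admissible* if

(3.2) $l(t,\cdot,\cdot)$ is sequentially lower semicontinuous at all points of $\{x_0(t)\}\times V$, for a.e. $t\in T_0$;

(3.3) $l(\cdot,x_k,v_k)\ge\lambda_k$ a.e. in $T_k$, $k\in S$, for some uniformly integrable sequence $\{\lambda_k\}$.

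We write

$$I_k(l)\equiv\int_{T_k}^*l(\cdot,x_k,v_k)\,d\mu .$$

Every such $l$ has an *associated $S$-pair*. Let $g(t,v)=l(t,x_0(t),v)$ for $t\in T_0$, and $g(t,v)=0$ otherwise. Let $\phi_k$ be a measurable function that vanishes off $T_k$, majorizes $l(\cdot,x_k,v_k)$ on $T_k$, and has integral $I_k(l)$. Then $\phi_k^-\le|\lambda_k|$ a.e., and (2.3) follows from (3.1)–(3.2).

In the theorems below $S$ depends only on the tight sequence, and not on $X$, $\{x_k\}$, $\{T_k\}$ or the integrands. The convex case rests on a Jensen inequality, proved in Appendix A.

**LEMMA II.** *In Theorem I, suppose that $V$ and all functions $h(t,\cdot)$ are convex. Then there is $v_*\in\mathcal M(T;V)$ such that, for a.e. $t$, we have $c(v_*(t))\le\int c\,d\delta_*(t)$ for every convex sequentially lower semicontinuous $c:V\to(-\infty,+\infty]$.*

**THEOREM 3.1.** *Suppose that $V$ is convex and that $\{v_k\}\subset\mathcal M(T;V)$ is tight, with every $h(t,\cdot)$ convex. Then there are an infinite set $S\subset\mathbb N$ and $v_*\in\mathcal M(T;V)$ such that, under* (3.1),

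$$\liminf_{k\in S}I_k(l)\ge\int_{T_0}^*l(\cdot,x_0,v_*)\,d\mu \tag{3.4}$$

*for every $S$-admissible $l$ with $l(t,x_0(t),\cdot)$ convex a.e. in $T_0$. For a.e. $t$, the point $v_*(t)$ lies in every sequentially closed convex subset of $V$ containing $\mathrm{Ls}_S(t)$. If $\pi:T\to P$ is measurable and $\{v_k(\cdot,\pi(\cdot))\}_{k\in S}$ is uniformly integrable, then this sequence converges weakly in $L_1$ to $v_*(\cdot,\pi(\cdot))$.*

*Proof.* Theorem I(iii), applied to the associated pair, and Lemma II give (3.4). For the second assertion use Theorem I(i) and Lemma II, with $c=0$ on the convex set and $c=+\infty$ elsewhere. For the third take $T_k=T$, and apply (3.4) to $|v(\pi(t))|$ and to $\pm\theta(t)v(\pi(t))$, with $\theta$ bounded and measurable. QED

*Remark* 3.2. To recover [1a, Thm. 3.3], in its notation, take $v_k=1_{T_k}(\xi_k,\eta_k,\bar e_k)$ and $h(t,v)=|v|$, and use $(x_k,d_k,\bar d_k)$ as the state variable.

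Orientor fields $\Gamma:T\times X\rightrightarrows V$ are also covered. Suppose that $v_k(t)\in\Gamma(t,x_k(t))$ a.e. in $T_k$. Suppose also that, for a.e. $t\in T_0$, the set $\Gamma(t,x_0(t))$ is convex and contains every limit of points $w_n\in\Gamma(t,z_n)$ with $z_n\to x_0(t)$. Applying (3.4) to the integrand that is $0$ on the graph of $\Gamma$ and $+\infty$ elsewhere, we get $v_*(t)\in\Gamma(t,x_0(t))$ a.e. in $T_0$.

Without convexity, Jensen's inequality is replaced by the next lemma, also proved in Appendix A.

**LEMMA III.** *The set $S$ in Theorem I can be chosen with the following further property. Let $(g_j,\phi^j)$, $j\in J$, be $S$-pairs, where either $J$ is finite, or $J$ is countable and $\mu$ is saturated. Then there is $v_*\in\mathcal M(T;V)$ with $v_*(t)\in\mathrm{Ls}_S(t)$ a.e. and*

$$\liminf_{k\in S}\int_T\phi_k^j\,d\mu\ge\int_T^*g_j(\cdot,v_*)\,d\mu,\qquad j\in J.$$

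*If $\mu$ is saturated, one can require in addition that, along $S$,*

$$(v_k(\cdot,p_i))_{i=1}^r\to(v_*(\cdot,p_i))_{i=1}^r\ \text{ in distribution, for all }r\text{ and }p_1,\dots,p_r\in P. \tag{3.5}$$

**THEOREM 3.3.** *Suppose that $\{v_k\}\subset\mathcal M(T;V)$ is tight. Then there is an infinite set $S\subset\mathbb N$ for which the following holds under* (3.1).

(a) *For every finite family $\{l_j\}_{j\in J}$ of $S$-admissible integrands there is $v_*\in\mathcal M(T;V)$ such that*

$$\liminf_{k\in S}\int_{T_k}^*l_j(\cdot,x_k,v_k)\,d\mu\ge\int_{T_0}^*l_j(\cdot,x_0,v_*)\,d\mu,\qquad j\in J, \tag{3.6}$$

$$v_*(t)\in\mathrm{Ls}_S(t)\quad\text{a.e. in }T. \tag{3.7}$$

(b) *If $\mu$ is saturated, the same holds for countable families, and $v_*$ can be chosen to satisfy* (3.5) *as well.*

*Proof.* Apply Lemma III to the associated pairs. QED

*Remark* 3.4. By Example 2.1, part (a) contains [1a, Thm. 3.7]. As in [1a, Thm. 3.8], the controls may be given on $T_k$ only, with (2.1) taken over $T_k$. To see this, extend them by a fixed Borel function $\bar v\in V$ and redefine $h(t,\bar v)=0$.

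Completeness of $\mu$ is no restriction either. Completion leaves outer integrals unchanged, and $v_*$ becomes jointly measurable for the original $\sigma$-algebra when it is replaced by $v_1$ on a suitable null set.

**COROLLARY 3.5** (Fatou's lemma in uncountably many dimensions). *Suppose that $\{v_k\}\subset\mathcal M(T;V)$ is tight. Let $P_0\subset P$ be such that, for each $p\in P_0$, the sequence $\{v_k(\cdot,p)^-\}$ is uniformly integrable and $a(p)\equiv\lim_k\int v_k(\cdot,p)\,d\mu$ exists in $\mathbb R$. If $P_0$ is finite or $\mu$ is saturated, there is $v_*\in\mathcal M(T;V)$ with $v_*(t)\in\mathrm{Ls}_{\mathbb N}(t)$ a.e., $\int^*h(\cdot,v_*)\,d\mu<\infty$, and*

$$\int_Tv_*(\cdot,p)\,d\mu\le a(p)\qquad\text{for every }p\in P_0.$$

*Proof.* Take $T_k=T$. For finite $P_0$, apply Theorem 3.3(a) to $h$ and the integrands $v\mapsto v(p)$. For saturated $\mu$, apply part (b) to $h$. By (3.5), for every $p\in P_0$ and $n\in\mathbb N$,

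$$\int v_*(\cdot,p)\,d\mu\le\liminf_{k\in S}\int\max(v_k(\cdot,p),-n)\,d\mu .$$

By uniform integrability the right side tends to $a(p)$ as $n\to\infty$. QED

In Example 2.3, suppose that $\mu$ is saturated, that the norms $\|v_k(\cdot)\|$ are uniformly integrable, and that the Gelfand integrals of the $v_k$ converge weak star to $a\in E^{**}$. We may then take $P_0=P=-P$. It follows that $a$ is exactly the Gelfand integral of a selection of the sequential weak star limit points.

**COROLLARY 3.6.** *Let $g_0,\dots,g_m:T\times V\to[0,+\infty]$ be sequentially lower semicontinuous in $v$, and let every $g_0(t,\cdot)$ have sequentially compact sublevel sets. If some $v\in\mathcal M(T;V)$ satisfies the constraints $\int^*g_j(\cdot,v)\,d\mu\le c_j$, $1\le j\le m$, then $\int^*g_0(\cdot,v)\,d\mu$ attains its minimum over all such $v$.*

*Proof.* We may assume that the infimum is finite. A minimizing sequence with finite costs is tight with $h=g_0$, and Theorem 3.3(a) applies. QED

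**4. Necessity of the hypotheses.** We first show that a pointwise selection principle is exactly what lower closure requires of a control set.

**PROPOSITION 4.1.** *Let $V=\mathbb R^P$ and let $D\subset V$ be a set of Borel functions. The following are equivalent.*

(a) *Every sequence in $D$ has a subsequence converging in $\mathbb R^P$.*

(b) *For every sequence in $\mathcal M(T;V)$ with values in $D$, there is an infinite set $S$ for which Theorem* 3.3(a) *holds.*

*Proof.* Assume (a). By fact (F2) of Appendix A, the closure of $\{v_k(t):k\in\mathbb N\}$ is sequentially compact. Let $h(t,\cdot)$ be $0$ on this closure and $+\infty$ elsewhere. Then $\{v_k\}$ is tight, and (b) follows.

Assume (b), and apply it to constant controls $v_k\equiv w_k\in D$, with $T_k=T$. For each $p$, the two integrands $\pm\tanh v(p)$ yield a function $v_*$ with

$$\limsup_{k\in S}\tanh w_k(p)\le\frac1{\mu(T)}\int_T\tanh v_*(\cdot,p)\,d\mu\le\liminf_{k\in S}\tanh w_k(p).$$

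The middle term lies in $(-1,1)$, so $\{w_k(p)\}_{k\in S}$ converges in $\mathbb R$. QED

In particular, compact sublevel sets would not suffice in the definition of tightness. The coordinate functions on $P=\{0,1\}^{\mathbb N}$ lie in the compact set $\{0,1\}^P$, but have no pointwise convergent subsequence.

*Example* 4.2. Separate measurability is not enough. Let $T=P=[0,1]$ with Lebesgue measure, and let $V$ be as in Example 2.2. Partition $T$ into sets $\Omega_S$ of outer measure one, indexed by the infinite sets $S\subset\mathbb N$ [16]. Let $S'$ consist of every second element of $S$. Put

$$B_k=\bigcup\{\Omega_S:k\in S'\},\qquad v_k(t,p)=1_{B_k}(p)\,1_{\{t\}}(p).$$

These functions are Borel in each variable separately, and $h(t,v_k(t))\le2$. Given any $S$, consider

$$l_1(t,v)=1_{\Omega_S}(t)\,|v(t)|,\qquad l_2(t,v)=1_{\Omega_S}(t)\,|1-v(t)|.$$

With $T_k=T$ we have $I_k(l_1)=0$ for $k\in S\setminus S'$, and $I_k(l_2)=0$ for $k\in S'$. Since $l_1+l_2\ge1_{\Omega_S}$, no function $v_*:T\to V$ satisfies (3.6).

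Declaring all $B_k$ open and closed refines the topology of $P$ to a separable metrizable one, for which the $v_k$ are jointly measurable. So $P$ cannot be allowed to be an arbitrary separable metrizable space either.

*Remark* 4.3. As is well known, countable families are not allowed on the Lebesgue interval. Take $V=\{-1,1\}$, the Rademacher functions as controls, and the integrands $\pm1_I(t)v$, with $I$ a dyadic interval.

**Appendix A.** We prove Theorem I and Lemmas II and III. Besides textbook functional analysis, we use the following published results.

(F1) If $Q$ is a nonempty standard Borel space and $B\in\mathcal T\otimes\mathcal B(Q)$, the projection of $B$ on $T$ is measurable. There is a measurable $\pi:T\to Q$ with $(t,\pi(t))\in B$ for all $t$ in this projection [8, III.22, III.23].

(F2) Let $D$ be a countable set of real Borel functions on a Polish space. There is a finer Polish topology, with the same Borel sets, that makes them continuous [13, § 13]. Suppose that every sequence in $D$ has a pointwise convergent subsequence with real-valued limit. Then the pointwise closure of $D$ is compact and *Fréchet*: a point in the closure of any of its subsets is the limit of a sequence from that subset [18], [5, Thm. 3F]. In particular, it is sequentially compact.

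(F3) A bounded sequence in $L_1$ has a subsequence all of whose further subsequences converge a.e. in Cesàro mean to one and the same function [14].

Fix a tight sequence $\{v_k\}$. After deleting a null set, we have measurable $\gamma_k:T\to[0,\infty)$ with $\gamma_k\ge h(\cdot,v_k)$ and $\sup_k\int\gamma_k\,d\mu<\infty$. Then $(h,\gamma)$ is an $\mathbb N$-pair. On exceptional null sets, $v_*(t)$ and $\delta_*(t)$ are taken to be $v_1(t)$ and the Dirac measure at $v_1(t)$.

Adjoin a point $e$ to $P$, and put $P'=P\cup\{e\}$ and $Y=[-1,1]^{P'}$. Define $y_k(t)\in Y$ by

$$y_k(t)(e)=\frac1{1+\gamma_k(t)},\qquad y_k(t)(p)=\frac{\tanh v_k(t,p)}{1+\gamma_k(t)}\quad(p\in P).$$

Let $K_t$ be the closure of $\{y_k(t):k\in\mathbb N\}$, and let $C_t\subset K_t$ be the set of cluster points of this sequence.

**LEMMA A.1.** *The set $K_t$ is compact and Fréchet. For $y\in K_t\setminus\{0\}$ we have $y(e)>0$, and $(\Theta y)(p)=\operatorname{artanh}(y(p)/y(e))$ defines a point of $V$. On $K_t\setminus\{0\}$, the map $\Theta$ is continuous into $\mathbb R^P$ and sequentially continuous into $V$.*

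*Proof.* Any sequence of indices has a subsequence along which either $\gamma_k(t)\to\infty$, or both $\gamma_k(t)$ and $v_k(t)$ converge. In either case $y_k(t)$ converges, so (F2) applies.

On $K_t$ we have $|y(p)|\le y(e)$. Thus $y\ne0$ implies $y(e)>0$. Write such a $y$ as $\lim_ny_{k_n}(t)$. Eventually $\gamma_{k_n}(t)\le1/y(e)$, so a subsequence of $\{v_{k_n}(t)\}$ converges to some $v\in V$ with $h(t,v)\le1/y(e)$. Since $\tanh v(p)=y(p)/y(e)$, we have $v=\Theta y$.

Continuity into $\mathbb R^P$ is clear from the formula. Sequential continuity into $V$ follows from (2.2) and the bound $h(t,\Theta y)\le1/y(e)$. QED

For a sequence $\phi$ of measurable functions with values in $(-\infty,+\infty]$, define

$$\hat\phi(t,y)=\sup_{W,n}\ \inf\{\phi_k(t):k\ge n,\ y_k(t)\in W\},$$

where $W$ runs through the open neighborhoods of $y$ in $Y$. The function $\hat\phi(t,\cdot)$ is lower semicontinuous and equals $+\infty$ off $C_t$. Note that $\hat\gamma(t,0)=+\infty$.

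**LEMMA A.2.** *We have $\Theta(C_t\setminus\{0\})\subset\mathrm{Ls}_{\mathbb N}(t)$. If $(g,\phi)$ is an $\mathbb N$-pair, then for a.e. $t$*

$$g(t,\Theta y)\le\hat\phi(t,y)\qquad\text{for all }y\in C_t\setminus\{0\}.$$

*Proof.* Regard $z_k=(y_k(t),\arctan\phi_k(t),1/k)$ as a Borel function on $P'$ with two more points adjoined. Then (F2) applies to $\{z_k\}$. For $y\in C_t$, the point $(y,\arctan\hat\phi(t,y),0)$ lies in the closure of $\{z_k\}$, by the definition of $\hat\phi$. Hence there are $k_1<k_2<\cdots$ with $y_{k_n}(t)\to y$ and $\phi_{k_n}(t)\to\hat\phi(t,y)$. If $y\ne0$, Lemma A.1 gives $v_{k_n}(t)=\Theta y_{k_n}(t)\to\Theta y$. This proves the first assertion, and (2.3) gives the second. QED

Let $\mathcal A$ be the algebra of uniformly bounded sequences $a=\{a_k\}$ of real measurable functions on $T$. A *mean* is a linear map $\Lambda:\mathcal A\to L_\infty$ such that

$$\Lambda a\le\limsup_ka_k\quad\text{a.e., for every }a\in\mathcal A. \tag{a.1}$$

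A mean is positive and fixes constant sequences. Moreover, $\Lambda(\theta a)=\theta\Lambda a$ for bounded measurable $\theta$. Indeed, $\Lambda(1_Aa)$ vanishes off $A$ and $\Lambda(1_{T\setminus A}a)$ vanishes on $A$. This settles the case $\theta=1_A$, and uniform approximation gives the rest.

By the theorems of Alaoglu and Tychonov, the means form a compact convex set for pointwise weak star convergence. Each free ultrafilter $\mathcal U$ on $\mathbb N$ gives a mean $\Lambda_{\mathcal U}a=\text{weak}^*\text{-}\lim_{\mathcal U}a_k$.

For a sequence $\chi$ of measurable functions with values in $[0,+\infty]$, put $\Lambda\chi=\sup_n\Lambda(\chi\wedge n)$. Then $\Lambda\mapsto\int\Lambda\chi\,d\mu$ is affine and lower semicontinuous. Put $\Lambda\phi=\Lambda\phi^+-\Lambda\phi^-$ whenever $\Lambda\phi^-$ is integrable. We have $\int\Lambda_{\mathcal U}\chi\,d\mu\le\lim_{\mathcal U}\int\chi_k\,d\mu$, with equality for uniformly integrable $\chi$. Hence

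$$\int\Lambda_{\mathcal U}\phi\,d\mu\le\lim_{\mathcal U}\int\phi_k\,d\mu\qquad\text{if }\{\phi_k^-\}\text{ is uniformly integrable.} \tag{a.2}$$

Let $Q$ be the standard Borel space of finite words $q=p_1\cdots p_r$ over $P'$, including the empty word. Put $y^q=y(p_1)\cdots y(p_r)$. Linear combinations of the functions $y\mapsto y^q$ are called *polynomials*. They are dense in $C(Y)$ by the Stone–Weierstrass theorem. Define

$$f_k(t,q)=y_k(t)^q,$$

and for measurable $\pi:T\to Q$ let $f^\pi\in\mathcal A$ be the sequence $\{f_k(\cdot,\pi(\cdot))\}$.

Countably many product measurable functions involve only countably many sets of $\mathcal T$. So there are a measurable $\iota:T\to\{0,1\}^{\mathbb N}$ and Borel functions $\tilde f_k$ on $Z=\{0,1\}^{\mathbb N}\times Q$ with

$$f_k(t,q)=\tilde f_k(\iota(t),q). \tag{a.3}$$

For $B\in\mathcal T\otimes\mathcal B(Q)$, let $a_k^B(t)$ and $b_k^B(t)$ be the supremum and infimum of $f_k(t,\cdot)$ over the section $B_t$. Both are taken to be $0$ if $B_t=\emptyset$. By (F1), the sequences $a^B$, $b^B$ and $\omega^B\equiv a^B-b^B$ belong to $\mathcal A$.

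**LEMMA A.3.** *Let $\Lambda$ be a mean and $\varepsilon>0$. Then $T\times Q$ has a countable partition into measurable sets $B$ with $\Lambda\omega^B\le\varepsilon$ a.e.*

*Proof.* Call such sets *small*. Measurable subsets of small sets are small, so it suffices to find a countable cover by small sets.

Fix a Polish topology on $Q$ that generates its Borel sets. By (F2), refine the product topology of $Z$ so that all $\tilde f_k$ are continuous. Fix a complete metric and a countable base $\{W_i\}$ for the new topology. The fiber $\{\iota(t)\}\times Q$ is closed, so it induces a complete metric $d_t$ on $Q$, for which every $f_k(t,\cdot)$ is continuous. The sets $U^i=\{(t,q):(\iota(t),q)\in W_i\}$ are measurable, and their sections $U_t^i$ form a base for $d_t$.

Let $\mathcal L$ be the class of measurable $L\subset T\times Q$ whose sections $L_t$ are $d_t$-closed and whose complement is a countable union of small sets. It contains $T\times Q$ and is closed under countable intersections. Therefore the monotone set function

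$$\kappa(L)=\sum_i2^{-i}\mu\{t:L_t\cap U_t^i\ne\emptyset\}$$

attains its minimum over $\mathcal L$ at some $L$. Write $\omega^i=\omega^{L\cap U^i}$ and

$$A_i=\{t:L_t\cap U_t^i\ne\emptyset,\ (\Lambda\omega^i)(t)\le\varepsilon\}.$$

The set $B=L\cap U^i\cap(A_i\times Q)$ is small, since $\omega^B=1_{A_i}\omega^i$. Hence $L\setminus B\in\mathcal L$, while $\kappa(L\setminus B)\le\kappa(L)-2^{-i}\mu(A_i)$. Thus every $A_i$ is null. By (a.1), outside a single null set we have

$$\limsup_k\frac1r\sum_{j=1}^r\omega_k^{i_j}(t)>\varepsilon \tag{a.4}$$

for every finite list $U_t^{i_1},\dots,U_t^{i_r}$ of basic sets meeting $L_t$, repetitions allowed.

Fix such a $t$ and suppose that $L_t\ne\emptyset$. We construct indices $k_1<k_2<\cdots$ and basic sets $O_s$ meeting $L_t$, indexed by finite strings $s$ of signs. Start with any basic set meeting $L_t$. Given $O_s$ for $s\in\{-1,1\}^{n-1}$, use (a.4) to choose $k_n>k_{n-1}$ so that the oscillations of $f_{k_n}(t,\cdot)$ on the sets $L_t\cap O_s$ have average greater than $\varepsilon$. By continuity there are basic sets $O_{s,1}$ and $O_{s,-1}$ that meet $L_t$, have diameter at most $1/n$, have closure in $O_s$, and satisfy

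$$f_{k_n}(t,\cdot)>\sup_{L_t\cap O_s}f_{k_n}(t,\cdot)-\frac\varepsilon4\ \text{ on }O_{s,1},\qquad f_{k_n}(t,\cdot)<\inf_{L_t\cap O_s}f_{k_n}(t,\cdot)+\frac\varepsilon4\ \text{ on }O_{s,-1}.$$

For $\sigma\in\{-1,1\}^{\mathbb N}$, the sets $O_{\sigma_1,\dots,\sigma_n}$ have exactly one common point $q(\sigma)$, and it depends continuously on $\sigma$. For the uniform product probability $d\sigma$, the construction gives

$$\int\sigma_n\,f_{k_n}(t,q(\sigma))\,d\sigma\ge\frac12\Big(\varepsilon-\frac\varepsilon2\Big)=\frac\varepsilon4\qquad\text{for all }n.$$

By Lemma A.1, a subsequence of $\{f_{k_n}(t,q(\cdot))\}$ converges pointwise, and hence in $L_2(d\sigma)$. Since $\sigma_n\to0$ weakly in $L_2(d\sigma)$, we have a contradiction.

So $L_t=\emptyset$ for a.e. $t$. Then $L$ is itself small, and the cover is complete. QED

**LEMMA A.4.** *For every mean $\Lambda$ there are Radon probabilities $\delta^\Lambda(t)$ on $Y$, unique up to a null set of $t$, such that $F(t,q)\equiv\int y^q\,\delta^\Lambda(t)(dy)$ is jointly measurable and*

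$$F(\cdot,\pi(\cdot))=\Lambda f^\pi\quad\text{a.e., for every measurable }\pi:T\to Q. \tag{a.5}$$

*For a.e. $t$ the measure $\delta^\Lambda(t)$ is carried by $C_t$. Whenever $\Lambda\phi^-$ is integrable,*

$$\int\hat\phi(t,y)\,\delta^\Lambda(t)(dy)\le(\Lambda\phi)(t)\quad\text{a.e.} \tag{a.6}$$

*Proof.* Let $\{B_{n,i}\}_i$ be a partition given by Lemma A.3 for $\varepsilon=1/n$. Using representatives with values in $[-1,1]$, define

$$F_n(t,q)=(\Lambda a^{B_{n,i}})(t)\ \text{ for }(t,q)\in B_{n,i},\qquad F=\limsup_nF_n .$$

On the set $\{t:(t,\pi(t))\in B_{n,i}\}$ we have $b^{B_{n,i}}\le f^\pi\le a^{B_{n,i}}$. Hence $|F_n(\cdot,\pi)-\Lambda f^\pi|\le1/n$ a.e., and this $F$ satisfies (a.5).

Fix $\phi\in\mathcal A$. We claim that, for a.e. $t$, the following implication holds for all $r$, all real $c_1,\dots,c_r$ and all words $q_1,\dots,q_r$:

$$\sum_ic_if_k(t,q_i)\le\phi_k(t)\text{ for all large }k\quad\Longrightarrow\quad\sum_ic_iF(t,q_i)\le(\Lambda\phi)(t). \tag{a.7}$$

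It suffices to treat a fixed $r$ and a fixed bound on the $|c_i|$. The points $(t,(c_i),(q_i))$ violating (a.7) form a product measurable set. By (F1), choose measurable $c_i(t)$ and $\pi_i(t)$ that violate (a.7) on the projection of this set. Applying (a.1) to $\sum_ic_if^{\pi_i}-\phi$ and using (a.5), we see that the projection is null.

First take $\phi=0$. For a.e. $t$, (a.7) shows that $\sum c_iy^{q_i}\mapsto\sum c_iF(t,q_i)$ is a well defined positive linear functional on the polynomials. By (a.5) for the empty word, it maps $1$ to $1$. The Riesz theorem now provides $\delta^\Lambda(t)$. On the exceptional null set we use the Dirac measure at $y_1(t)$ and redefine $F$ accordingly. If $F'$ is another jointly measurable solution of (a.5), then (F1) applied to $\{F\ne F'\}$ gives $F(t,\cdot)=F'(t,\cdot)$ a.e. This proves uniqueness.

Next let $\phi\in\mathcal A$, and let $R$ be a polynomial with $R<\hat\phi(t,\cdot)$ on $Y$. Each point of $Y$ has a neighborhood $W$ such that $R(y_k(t))\le\phi_k(t)$ for all large $k$ with $y_k(t)\in W$. By compactness, this inequality holds for all large $k$. So (a.7) gives $\int R\,d\delta^\Lambda(t)\le(\Lambda\phi)(t)$. The integral of a lower semicontinuous function that is bounded below, with respect to a Radon measure on $Y$, is the supremum of the integrals of its continuous minorants. Since polynomials are dense, (a.6) follows. The case $\phi=0$ gives $\delta^\Lambda(t)(C_t)=1$.

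Finally, on $C_t$ the operation $\phi\mapsto\hat\phi$ commutes with truncation. For general $\phi$ we therefore have

$$\int\big((\hat\phi(t,\cdot)\vee(-n))\wedge N\big)\,d\delta^\Lambda(t)\le\Lambda(\phi^+\wedge N)(t)-\Lambda(\phi^-\wedge n)(t)\quad\text{a.e.}$$

Let $N\to\infty$ and then $n\to\infty$. QED

*Proof of Theorem* I. On each atom of $\mu$ the function $\iota$ is a.e. constant. By (a.3), so is every $y_k$. There are at most countably many atoms. By Lemma A.1 and a diagonal argument, we may first pass to a subsequence for which

$$\{y_k(t)\}\text{ converges for a.e. }t\text{ in the atomic part of }T. \tag{a.8}$$

Fix a free ultrafilter and let $\Lambda$ be its mean. Put $\delta=\delta^\Lambda$, and let $B_{n,i}$, $F_n$, $F$ be as in the preceding proof. Consider the countably many sequences $s=a^{B_{n,i}}$ and $s=b^{B_{n,i}}$. Their terms lie in a ball of a separable closed subspace of $L_2$, where the weak topology is metrizable. Hence there is a subsequence along which $s_k\to\Lambda s$ weakly for all these $s$.

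By (F3) and another diagonal argument, this subsequence contains an infinite set $S$ such that, along every subsequence of $S$, each $s$ converges a.e. in Cesàro mean. By dominated convergence the limit is $\Lambda s$.

Let $k_1<k_2<\cdots$ be in $S$. We have $b_k^B(t)\le f_k(t,q)\le a_k^B(t)$ for $(t,q)\in B$. So, outside one null set and for all $q$ and $n$, every limit point of the Cesàro means of $\{f_{k_i}(t,q)\}_i$ lies in $[F_n(t,q)-1/n,F_n(t,q)]$. These means therefore converge to $F(t,q)$. Consequently,

$$\frac1N\sum_{i=1}^Nc(y_{k_i}(t))\to\int c\,d\delta(t)\quad\text{for all }c\in C(Y),\text{ for a.e. }t. \tag{a.9}$$

*From now on we renumber $S$ as $\mathbb N$.* The sets $K_t$, $C_t$, the means and the preceding lemmas refer to the renumbered sequence, while $\delta$ and $F$ remain fixed.

For measurable $\pi:T\to Q$ and $\theta\in L_1$, (a.9) shows that every subsequence of $\{\int\theta f_k^\pi\,d\mu\}$ has Cesàro limit $\int\theta F(\cdot,\pi)\,d\mu$. Hence $f_k^\pi\to F(\cdot,\pi)$ weak star. By the uniqueness in Lemma A.4,

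$$\delta^{\Lambda_{\mathcal U}}=\delta\ \text{ a.e., for every free ultrafilter }\mathcal U. \tag{a.10}$$

Apply (a.2) and (a.6) to $\gamma$. Since $\hat\gamma(t,0)=+\infty$, the measure $\delta(t)$ is carried by $C_t\setminus\{0\}$ for a.e. $t$. Let $\delta_*(t)$ be its image under $\Theta$. This is a Radon probability on $\mathbb R^P$, carried by the union of the compact sets

$$H_n(t)=\Theta\big(\{y\in C_t:y(e)\ge1/n\}\big)\subset\mathrm{Ls}_{\mathbb N}(t).$$

Let $c$ be sequentially lower semicontinuous on $V$. Then $c\circ\Theta$ is sequentially lower semicontinuous on the Fréchet space $K_t\setminus\{0\}$, and hence lower semicontinuous. So the sublevel sets of $c$ in $H_n(t)$ are compact in $\mathbb R^P$. This proves (i).

For (ii) we may suppose $0\le c\le1$. The functions $c\circ\Theta$ and $(1-c)\circ\Theta$, given the value $0$ at $y=0$, are lower semicontinuous on $K_t$. For each of them, (a.9) shows that the lower limit of the Cesàro means is at least the integral. The two inequalities together give (ii).

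For (iii), choose a free ultrafilter $\mathcal U$ with $\lim_{\mathcal U}\int\phi_k\,d\mu=\liminf_k\int\phi_k\,d\mu$. Lemma A.2, (a.6) and (a.10) give

$$\int g(t,\cdot)\,d\delta_*(t)\le\int\hat\phi(t,\cdot)\,d\delta(t)\le(\Lambda_{\mathcal U}\phi)(t)\quad\text{a.e.}$$

Now apply (a.2). QED

*Proof of Lemma* II. By Theorem I(iii) for $(h,\gamma)$, we have $\int h(t,\cdot)\,d\delta_*(t)<\infty$ for a.e. $t$. Fix such a $t$, outside the null sets of the preceding proof, and write $\nu=\delta_*(t)$, $H_n=H_n(t)$ and $w=v_1(t)$.

If $h(t,v)<\infty$, convexity gives

$$h\Big(t,\,w+\frac{v-w}{1+h(t,v)}\Big)\le h(t,w)+1 .$$

Each evaluation is bounded on a sequentially compact set. Hence $|v(p)|\le C_{t,p}(1+h(t,v))$ for some constant $C_{t,p}$. Thus $v_*(t,p)\equiv\int v(p)\,\nu(dv)$ exists for all $p$. Theorem I(ii), applied to the truncations of $v(p)$, expresses $v_*$ outside one null set of $t$ as an iterated limit of jointly measurable functions. So $v_*$ is jointly measurable.

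Let $D_n$ be the pointwise closure of the rational convex combinations of those $v_k(t)$ with $\gamma_k(t)\le n$. These combinations lie in $\{h(t,\cdot)\le n\}$. By (F2) and (2.2), $D_n$ is a compact convex Fréchet subset of $\mathbb R^P$ contained in $\{h(t,\cdot)\le n\}$. It contains $H_n$. By (2.2) and the Fréchet property, every function $c$ as in the lemma is lower semicontinuous on $D_n$ for the pointwise topology.

For large $n$, let $w_n\in D_n$ be the barycenter of $\nu$ conditioned on $H_n$. Jensen's inequality on compact convex sets gives

$$c(w_n)\le\frac1{\nu(H_n)}\int_{H_n}c\,d\nu .$$

The choice $c=h(t,\cdot)$ shows that the $w_n$ stay in one sequentially compact set. They converge pointwise to $v_*(t)$. By (2.2), $v_*(t)\in V$ and $w_n\to v_*(t)$ in $V$. If $\int c^+d\nu<\infty$, the right side above tends to $\int c\,d\nu$, and the assertion follows by lower semicontinuity. Otherwise it is trivial. QED

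*Proof of Lemma* III. We keep the renumbered subsequence from the proof of Theorem I. Put $\alpha_j=\liminf_k\int\phi_k^j\,d\mu$. Discard the indices with $\alpha_j=+\infty$, and adjoin an index $0$ with $(g_0,\phi^0)=(h,\gamma)$. All $\alpha_j$ are now finite. By de la Vallée-Poussin's theorem there are nondecreasing $G_j:[0,\infty)\to[0,\infty)$ with $G_j(s)/s\to\infty$ such that the sequences $\psi^j=G_j((\phi^j)^-)$ satisfy $\beta_j\equiv\sup_k\int\psi_k^j\,d\mu<\infty$.

*Step* 1: *a compact convex set.* The lower limits $\alpha_j$ may be attained along different subsequences, so we use one mean for each $j$. Let $\mathcal C$ be the set of families $(\Lambda_j)_{j\in J}$ of means such that, for all $j$,

$$\Lambda_jf^\rho=\Lambda_0f^\rho\quad\text{for every measurable }\rho:T\to Q, \tag{a.11}$$

$$\int\Lambda_j\psi^j\,d\mu\le\beta_j,\qquad\int\Lambda_j\phi^j\,d\mu\le\alpha_j. \tag{a.12}$$

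If $\mu$ is saturated, we also require

$$\int\Lambda_0f^q\,d\mu=\int F(\cdot,q)\,d\mu\quad\text{for every }q\in Q. \tag{a.13}$$

Choose free ultrafilters $\mathcal U_j$ along which $\int\phi_k^j\,d\mu\to\alpha_j$. Then $(\Lambda_{\mathcal U_j})_j\in\mathcal C$, by (a.2) and (a.10). So $\mathcal C$ is nonempty.

The first inequality in (a.12) defines a closed convex set of means. For large $n$,

$$0\le\Lambda((\phi^j)^-)-\Lambda((\phi^j)^-\wedge n)\le\Big(\sup_{s\ge n}\frac{s}{G_j(s)}\Big)\Lambda\psi^j .$$

Thus, on that set, $\int\Lambda((\phi^j)^-)\,d\mu$ is a uniform limit of continuous functions of $\Lambda$. It follows that $\int\Lambda\phi^j\,d\mu$ is well defined, affine and lower semicontinuous there. Hence $\mathcal C$ is compact and convex. By the Krein–Milman theorem it has an extreme point $(\Lambda_j)_j$. By (a.11) and Lemma A.4, all $\delta^{\Lambda_j}$ coincide a.e. with one family $\delta'$. Let $F'$ be its moment function.

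*Step* 2: *$\delta'(t)$ is a Dirac measure for a.e. $t$.* A Radon probability on $Y$ is a Dirac measure if every coordinate has variance zero. So it suffices to show that the projection $A$ of

$$\{(t,p)\in T\times P':F'(t,pp)>F'(t,p)^2\}$$

is null. Suppose it is not. Since $\delta'(t)$ is carried by $C_t$, (a.8) shows that $A$ lies in the nonatomic part of $T$, up to a null set. By (F1), choose a measurable $\pi:T\to P'$ that selects from the displayed set on $A$.

Put $u=f^\pi-F'(\cdot,\pi)\in\mathcal A$. Then $|u|\le2$, $\Lambda_ju=0$, and $\Lambda_j(u^2)>0$ a.e. on $A$. For measurable $\rho:T\to Q$,

$$\Lambda_j(uf^\rho)=F'(\cdot,\pi\rho)-F'(\cdot,\pi)F'(\cdot,\rho), \tag{a.14}$$

where $\pi\rho$ denotes concatenation. The right side does not depend on $j$.

Let $\chi$ be one of $\psi^j$, $(\phi^j)^+$, $(\phi^j)^-$. Then $\Lambda_j\chi$ is integrable. For $N>n$,

$$|\Lambda_j(u(\chi\wedge N))-\Lambda_j(u(\chi\wedge n))|\le2\big(\Lambda_j\chi-\Lambda_j(\chi\wedge n)\big).$$

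So $\Lambda_j(u(\chi\wedge n))$ converges in $L_1$ to a function $d_{j,\chi}$.

Let $\mathcal E$ be the closed subspace of $L_1(A)$ spanned by the restrictions of all $d_{j,\chi}$ and, if $\mu$ is saturated, of the functions (a.14) for constant $\rho\equiv q\in Q$. We claim that $\mathcal E\ne L_1(A)$. If $\mu$ is not saturated, then $J$ is finite, so $\mathcal E$ is finite-dimensional, whereas $L_1(A)$ is not. If $\mu$ is saturated, note that the functions (a.14) with $\rho\equiv q$ are the sections of one jointly measurable function of $(t,q)$. They are therefore all measurable for one countably generated $\sigma$-algebra. So $\mathcal E$ is separable, whereas $L_1(A)$ is not.

By the Hahn–Banach theorem there is a nonzero $\theta\in L_\infty$ that vanishes off $A$, satisfies $|\theta|\le1/4$, and annihilates $\mathcal E$. Define

$$\Lambda_j^\pm a=\Lambda_j((1\pm\theta u)a)=\Lambda_ja\pm\theta\Lambda_j(ua),\qquad a\in\mathcal A .$$

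These maps are means. Indeed, with $\bar a=\limsup_ka_k$ we have $\limsup_k(1\pm\theta u_k)(a_k-\bar a)\le0$, and so $\Lambda_j^\pm a\le\bar a\,\Lambda_j(1\pm\theta u)=\bar a$.

Both families $(\Lambda_j^\pm)_j$ satisfy (a.11), by (a.14). For the sequences $\chi$ above we have $\Lambda_j^\pm\chi=\Lambda_j\chi\pm\theta d_{j,\chi}$. By the choice of $\theta$, the integrals in (a.12) are unchanged, as are those in (a.13) when that condition is imposed. Thus both families belong to $\mathcal C$, and their midpoint is $(\Lambda_j)_j$. They differ from it, because $\Lambda_0^\pm u=\pm\theta\Lambda_0(u^2)\ne0$. This contradicts extremality.

*Step* 3: *the limit control.* For a.e. $t$, the measure $\delta'(t)$ is now the Dirac measure at a point $y_*(t)\in C_t$. The function $y_*(t)(p)=F'(t,p)$ is jointly measurable. By (a.6),

$$\hat\phi^j(t,y_*(t))\le(\Lambda_j\phi^j)(t)\quad\text{a.e.},\qquad j\in J.$$

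The case $j=0$ shows that $y_*(t)\ne0$ a.e. Hence $v_*(t)=\Theta y_*(t)$ defines an element of $\mathcal M(T;V)$. By Lemma A.2, $v_*(t)\in\mathrm{Ls}_{\mathbb N}(t)$ and $g_j(t,v_*(t))\le(\Lambda_j\phi^j)(t)$ a.e. Together with (a.12) this gives $\int^*g_j(\cdot,v_*)\,d\mu\le\alpha_j$.

If $\mu$ is saturated, (a.13) says that $\int y_k^q\,d\mu\to\int y_*^q\,d\mu$ for every word $q$. Thus the bounded vectors $(y_k(e),y_k(p_1),\dots,y_k(p_r))$ converge in all mixed moments, and hence in distribution, to the corresponding vector for $y_*$. All these vectors lie a.e. in the open set where $|y(p_i)|<y(e)$ for every $i$. On that set the formula defining $\Theta$ is continuous. The continuous mapping theorem gives (3.5). QED
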